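# Nonconvergence and Worst-Case Complexity of the Limited-Memory SR1 Method on Strictly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an exact line search, the limited-memory BFGS method reproduces the conjugate-gradient method (CG) on a strictly convex quadratic, whatever its memory. We ask how much of that property survives for the limited-memory SR1 method (LSR1). We assume exact arithmetic and exact line searches. The method starts with an empty memory and rebuilds its matrix from the identity and the $m$ most recent pairs. First, for every $m\ge1$, we construct a quadratic in $m+2$ variables, with Hessian arbitrarily close to the identity, on which LSR1 converges to a point other than the minimizer. Every direction is a descent direction, the relative denominators stay away from zero, and the matrices and their inverses stay bounded. The Hessian has a single eigenvalue below $1$. Second, we consider Hessians with spectrum in $[1,\kappa]$, for which such stalling is impossible. For fixed $m$ and $\varepsilon$, the worst-case number of iterations needed to reduce the optimality gap by a factor $\varepsilon$ is $(1+o(1))\frac{\kappa}{4}\ln\frac1\varepsilon$ as $\kappa\to\infty$. That is the complexity of steepest descent, including the constant.

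**Key words.** Quasi-Newton Method, LSR1, Conjugate-Gradient Method, Steepest Descent, Counterexample, Worst-Case Complexity

**AMS subject classifications.** 65F10, 90C20, 90C53, 90C60

## 1. Introduction

We are concerned with the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad q(x)=\tfrac12x^TAx-b^Tx, \tag{1.1}
$$

where $A=A^T\succ0$. Bourhis, Cordelier, Dussault, Mouhtal and Orban [2] propose limited-memory methods as replacements for CG on (1.1) and on trust-region subproblems. They prove that the full-memory Broyden methods, SR1 included, generate the CG iterates as long as they are well defined. They prove the same for the limited-memory BFGS method (LBFGS) with any memory.

In their experiments, LSR1 falls behind CG as soon as it starts discarding pairs, even on a well-conditioned system. They ask whether the cause is indefiniteness of the approximations, a vanishing denominator, or loss of conjugacy.

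One may hope that a weaker form of their theorem extends to LSR1: convergence in the absence of breakdown, or a complexity bound that improves with memory. We show that the first statement is false for every memory, and that the second is false to leading order in the condition number.

### Related research

Kolda, O'Leary and Nazareth [12] show that BFGS is the only member of the Broyden family whose limited-memory version retains quadratic termination. Theirs is the closest earlier result. Loss of termination does not determine whether a method converges, or how fast. Ek and Forsgren [8] design other limited-memory matrices that do reproduce CG. Forsgren and Odland [9] illustrate that, on (1.1), SR1 can become undefined or produce an ascent direction. Neither event occurs in our examples.

Failures of convergence have been constructed for BFGS-type methods [6, 7, 15] and for DFP [14]. They use nonquadratic objectives. In (1.1), finitely many parameters must control the entire run.

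Akaike [1] describes the zigzag of steepest descent. Crowder and Wolfe [5] and Powell [16] show that CG may converge only linearly when it starts from the wrong direction. Kuruzov, Dorofeev and Gasnikov [13] exhibit a slow orbit of a subspace method on a quadratic, and enter it by a nonquadratic perturbation. Our slow orbit must be reached from an empty memory on a fixed quadratic, which is the main difficulty in our lower bound.

### Contributions

The following hold for every $m\ge1$, with exact line search and initial matrix $I$.

1. LSR1($m$) can converge to a nonstationary point of (1.1) with $\|A-I\|$ arbitrarily small, without breakdown and without ascent directions (Theorem 3.3).
2. If $I\preceq A\preceq\kappa I$, the classical Kantorovich bound applies. For every $\kappa>1$, it is attained at every iteration from a suitably preloaded memory (Proposition 4.1).
3. On the same class, from an empty memory, the worst-case complexity is $(1+o(1))\frac\kappa4\ln\frac1\varepsilon$ as $\kappa\to\infty$ with $m$ and $\varepsilon$ fixed. Dimension $2m+4$ suffices (Theorem 4.4).

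### Notation

The minimizer of (1.1) is $x_*$. We write $g_k=Ax_k-b$, $s_k=x_{k+1}-x_k$ and $y_k=As_k$. Norms and orthogonality are Euclidean unless stated otherwise, and $\oplus$ forms block-diagonal matrices. Arithmetic is exact. Sections 3 and 4 are independent, and auxiliary symbols are local to each.

## 2. Background

### 2.1. The LSR1($m$) method

At iteration $k$, the stored pairs are $(s_i,y_i)$ for $\max(0,k-m)\le i<k$. As in [3], the matrix $H_k$ is obtained from $H=I$ by applying

$$
H\leftarrow H+\frac{zz^T}{z^Ty},\qquad z=s-Hy, \tag{2.1}
$$

with each stored pair, oldest first. Then

$$
d_k=-H_kg_k,\qquad \alpha_k=-\frac{g_k^Td_k}{d_k^TAd_k},\qquad x_{k+1}=x_k+\alpha_kd_k .
$$

The iteration is *well defined* if all denominators in (2.1) are nonzero and $d_k\neq0$. Any other fixed initial matrix $H_0\succ0$ reduces to this case upon replacing $A$ with $H_0^{1/2}AH_0^{1/2}$.

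### 2.2. Scaled variables

Let

$$
e_k=A^{1/2}(x_k-x_*),\qquad M_k=A^{1/2}H_kA^{1/2},\qquad C=A-I,
$$

and let $u_k$ be a unit vector parallel to $M_ke_k$. Then

$$
\|e_k\|^2=2\big(q(x_k)-q(x_*)\big),\qquad g_k^Td_k=-e_k^TM_ke_k,\qquad e_{k+1}=e_k-(u_k^Te_k)u_k .
$$

The next lemma is the compact representation of [3] in these variables.

**Lemma 2.1.** *Suppose that the stored steps are nonzero, and let $U$ have the corresponding $u_i$ as columns. The denominators in (2.1) are the pivots of $U^TCU$ multiplied by $-s_i^TAs_i$. If they are nonzero, then*

$$
M_k=I+C-CU(U^TCU)^{-1}U^TC. \tag{2.2}
$$

*Along a well-defined run, $u_k\perp u_i$ for $k-m\le i<k$, and $e_k\perp u_i$ for $k-m-1\le i<k$.*

*Proof.* The update is invariant under scaling of a pair. In the scaled variables, the pairs become $(u_i,u_i)$ and the initial matrix becomes $A$. Thus $R=M-I$ starts at $C$ and is updated to $R-Ruu^TR/(u^TRu)$. This is symmetric Gaussian elimination, which gives the pivots and (2.2).

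In particular, $M_kU=U$. If $U^Te_k=0$, then $U^TM_ke_k=0$, so $u_k$ is orthogonal to $U$. It follows that $e_{k+1}$ is orthogonal to $U$ and to $u_k$. Induction completes the proof. ∎

The following bound combines two classical facts: the monotonicity of SR1 (see, e.g., [17]) and the Kantorovich inequality.

**Proposition 2.2.** *If $I\preceq A\preceq\kappa I$, each well-defined iteration satisfies $H_k\succ0$ and*

$$
\|e_{k+1}\|\le\frac{\kappa-1}{\kappa+1}\|e_k\|. \tag{2.3}
$$

*Proof.* Because $C\succeq0$, (2.2) gives $I\preceq M_k\preceq A\preceq\kappa I$. The Kantorovich inequality then yields $(e_k^TM_ke_k)^2\ge4\kappa(\kappa+1)^{-2}\|e_k\|^2\|M_ke_k\|^2$. ∎

## 3. Convergence to a nonstationary point

In this section, $n=m+2$ and $A=I+tN^{-1}$, where $N=N^T$ is nonsingular and $t>0$ is small. We write

$$
\langle x,x'\rangle=x^TNx',\qquad \Gamma(x,x')=\langle x,x\rangle\langle x',x'\rangle-\langle x,x'\rangle^2 .
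$$

### 3.1. Iterations as plane rotations

By Lemma 2.1, for $k\ge m+1$ the vectors $u_{k-m-1},\dots,u_{k-1}$ and $\hat e_k=e_k/\|e_k\|$ form an orthonormal basis. An iteration rotates the first and last of them.

**Lemma 3.1.** *Let $k\ge m+1$, $u=u_{k-m-1}$ and $e=\hat e_k$. Suppose that the stored steps and the first $m-1$ pivots of $U^TCU$ are nonzero. Suppose also that $\langle u,e\rangle\ne0$, and that $\tau$ satisfies $\langle u,u+\tau e\rangle\neq0$ and*

$$
\Gamma(u,e)+t\langle u,u+\tau e\rangle=0. \tag{3.1}
$$

*Then iteration $k$ is well defined, $\|e_{k+1}\|^2=\|e_k\|^2/(1+\tau^2)$, and we may take*

$$
u_k=\frac{u+\tau e}{\sqrt{1+\tau^2}},\qquad \hat e_{k+1}=\frac{e-\tau u}{\sqrt{1+\tau^2}}. \tag{3.2}
$$

*In addition,*

$$
e^TM_ke=\frac{\tau\langle u,e\rangle}{\langle u,u+\tau e\rangle},\qquad 
\det M_k=-\frac{\langle e,e-\tau u\rangle+t}{\langle u,u+\tau e\rangle}. \tag{3.3}
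$$

*Proof.* Jacobi's identity for complementary minors gives $\det(U^TCU)=t^{-2}\Gamma(u,e)\det C\ne0$, so the last pivot is nonzero as well.

By (2.2), $M_k-I$ vanishes on the range of $U$. On the plane spanned by $u$ and $e$, it is the inverse of the corresponding block of $C^{-1}=N/t$. By (3.1), the restriction of $M_k$ to that plane is

$$
I-\frac1{\langle u,u+\tau e\rangle}
\begin{bmatrix}\langle e,e\rangle&-\langle u,e\rangle\\-\langle u,e\rangle&\langle u,u\rangle\end{bmatrix}. \tag{3.4}
$$

Hence $M_ke=\dfrac{\langle u,e\rangle}{\langle u,u+\tau e\rangle}(u+\tau e)$, and all claims follow. ∎

It therefore suffices to produce a run whose rotation parameters decay geometrically.

### 3.2. A family of problems

The parameters are $\pi=(\rho,\sigma_1,\dots,\sigma_m,\mu_1,\dots,\mu_m)$, with $\rho$ near $1$, $\sigma_j\neq0$ and $\mu_j>0$. We also set $\sigma_{m+1}=\sigma$ and $\mu_{m+1}=2\sigma$, where $\sigma>0$ is a large constant chosen below.

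Let $f_n=h_0$ be the last coordinate vector. For $j=1,\dots,m+1$, let $f_j$ be the positive multiple of the $j$th coordinate vector with $\sigma_j^2\|f_j\|^2=\mu_j\|h_{j-1}\|^2$, and set

$$
h_j=h_{j-1}+\sigma_jf_j,\qquad f_j^+=\sigma_jf_j-\mu_jh_{j-1}.
$$

The rotation (3.2) with $\tau=-\sqrt{\mu_j}$ takes the directions of $(\sigma_jf_j,h_{j-1})$ to those of $(f_j^+,h_j)$.

Define $N$ by

$$
\langle f_i,f_j\rangle=i/j\quad(i\le j\le m+1),\qquad 
\langle f_j,f_n\rangle=j\quad(j\le m+1),\qquad 
\langle f_n,f_n\rangle=\rho .
$$

This is a single-pair matrix in the sense of Gantmacher and Krein [10]. Let $W$ be the bidiagonal matrix with columns

$$
f_1,\quad 2f_2-f_1,\quad\dots,\quad (m+1)f_{m+1}-mf_m,\quad f_n-(m+1)f_{m+1}.
$$

Then $W^TNW=\operatorname{diag}(1,3,\dots,2m+1,\rho-(m+1)^2)$. Consequently:

- $N^{-1}$ is tridiagonal with nonzero off-diagonal entries.
- $N$ has exactly one negative eigenvalue.
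- $N$ is positive definite on the vectors whose last coordinate is zero.

We call a linearly independent pair $(x,e)$ *flat* if $\langle x,x\rangle>0$, $\langle e,e\rangle>0$ and $\Gamma(x,e)=0$. For such a pair, the vector

$$
w(x,e)=\frac{x}{\langle x,e\rangle}-\frac{e}{\langle e,e\rangle}
$$

is nonzero and satisfies $\langle w,w\rangle=0$.

**Lemma 3.2.** *(a) If $\langle a,a\rangle<0$, then $N^{-1}$ is positive definite on $a^\perp$.*

*(b) Let $(x,e)$ and $(x',e)$ be flat, with $x,x',e$ linearly independent. Put $w=w(x,e)$ and $w'=w(x',e)$. Then $\langle w,w'\rangle\ne0$, and $\langle w,w'\rangle<0$ if the last coordinates of $w$ and $w'$ have the same sign. Moreover, $N^{-1}$ is positive definite on $\{x,x',e\}^\perp$, and*

$$
\frac{d}{d\tau}\Gamma(x,e-\tau x')\Big|_{\tau=0}=2\langle x,e\rangle^2\langle x',e\rangle\langle w,w'\rangle . \tag{3.5}
$$

*Proof.* (a) If $0\ne x\perp a$, then $\langle N^{-1}x,a\rangle=0$. Since $N$ is nonsingular with one negative eigenvalue, $x^TN^{-1}x=\langle N^{-1}x,N^{-1}x\rangle>0$.

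(b) Formula (3.5) follows by expansion from

$$
\langle w,w'\rangle=\frac{\langle x,x'\rangle}{\langle x,e\rangle\langle x',e\rangle}-\frac1{\langle e,e\rangle}.
$$

The last coordinates of $w$ and $w'$ are nonzero, because $\langle w,w\rangle=\langle w',w'\rangle=0$. Rescale both vectors so that those coordinates equal $1$. Then

$$
0<\langle w-w',w-w'\rangle=-2\langle w,w'\rangle .
$$

This gives the sign claims, and (a) applies to $a=w+w'$. ∎

We now choose base parameters $\pi^*$. Set $\rho=1$ and $\sigma_1=\dots=\sigma_m=-2$. Then $\langle f_j,h_{j-1}\rangle=j-2\sum_{i<j}i/j=1$, and by induction

$$
\langle f_j,f_j\rangle=\langle f_j,h_{j-1}\rangle=\langle h_{j-1},h_{j-1}\rangle=1\qquad(1\le j\le m+1). \tag{3.6}
$$

Thus $\langle x,x'\rangle=1$ for any two affine combinations $x,x'$ of $f_j$ and $h_{j-1}$. In particular, $\bar h=h_{m+1}/(1+\sigma)$ satisfies $\langle\bar h,\bar h\rangle=1$.

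For $j\le m$, as $\sigma\to\infty$,

$$
\langle f_j,\bar h\rangle\to\frac j{m+1}<1,\qquad 
\langle h_{j-1},\bar h\rangle\to m+1-\frac{j(j-1)}{m+1}>1 .
$$

These products do not involve $\mu_1,\dots,\mu_m$. We may therefore set

$$
\mu_j=\frac{2(1-\langle f_j,\bar h\rangle)}{\langle h_{j-1},\bar h\rangle-1},
$$

which has a positive limit. Fix $\sigma$ so large that $\mu_j>0$ and $\mu_j/(2+\mu_j)>1/(1+\sigma)$ for all $j\le m$.

Each $f_j^+$ is then a negative multiple of $p_j$, where

$$
p_j=\frac{2f_j+\mu_jh_{j-1}}{2+\mu_j}\quad(j\le m),\qquad p_{m+1}=2h_m-f_{m+1}.
$$

By construction, for $j=1,\dots,m+1$,

$$
\langle p_j,p_j\rangle=\langle p_j,\bar h\rangle=1,\quad\text{and}\quad w(p_j,\bar h)=p_j-\bar h\ \text{ has a positive last coordinate.} \tag{3.7}
$$

### 3.3. The counterexample

We perturb this configuration by applying the implicit function theorem in a space of sequences, as in Irwin's proof of the stable manifold theorem [11].

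**Theorem 3.3.** *Let $m\ge1$ and $0<\delta<1$. There exist $b\in\mathbb R^{m+2}$ and a symmetric $A$, with $\|A-I\|\le\delta$ and exactly one eigenvalue below $1$, such that LSR1($m$) started from $x_0=0$ has the following properties.*

1. *Every iteration is well defined, and there is $\omega>0$ such that $|z^Ty|\ge\omega\|z\|\|y\|$ in every update (2.1).*
2. *The sequences $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded.*
3. *$g_k^Td_k<0$ for all $k$.*
4. *The iterates converge to a point $x_\infty\ne x_*$.*

*Proof.* **A candidate run.** Given $t$, $\pi$ and $r=(r_k)_{k\ge2m+1}\in\ell^\infty$, define

$$
\tau_{m+j}=-\sqrt{\mu_j}\quad(1\le j\le m+1),\qquad \tau_{k+1}=t\,r_k\tau_k\quad(k\ge2m+1).
$$

Start from $u_{j-1}=\sigma_jf_j/\|\sigma_jf_j\|$ for $j=1,\dots,m+1$, and $\hat e_{m+1}=f_n$. Define $u_k$ and $\hat e_{k+1}$ for $k\ge m+1$ by (3.2) with $\tau=\tau_k$. Let $F_k$ be the left side of (3.1) at index $k$. We want $F_k=0$ for all $k\ge m+1$.

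Under (3.2), we have $\Gamma(u,e)=\Gamma(u_k,\hat e_{k+1})$ and $\langle u,u+\tau e\rangle=\langle u_k,u_k-\tau\hat e_{k+1}\rangle$. Therefore

$$
\begin{aligned}
F_{k+m+1}-F_k={}&\Gamma(u_k,\hat e_{k+m+1})-\Gamma(u_k,\hat e_{k+1})\\
&+t\tau_k\langle u_k,\hat e_{k+1}\rangle+t\tau_{k+m+1}\langle u_k,\hat e_{k+m+1}\rangle .
\end{aligned}
$$

The difference on the first line of the right side vanishes when $\tau_{k+1}=\dots=\tau_{k+m}=0$. It thus equals $\sum_{j=1}^m\tau_{k+j}K_j$, where the $K_j$ are fixed smooth functions of $N$, of $u_{k-m},\dots,u_k,\hat e_{k+1}$, and of $\tau_{k+1},\dots,\tau_{k+m}$. Hence, for $k\ge2m+1$, we have $F_{k+m+1}-F_k=t\tau_kG_k$, where

$$
G_k=\sum_{j=1}^m t^{j-1}r_k\cdots r_{k+j-1}K_j+\langle u_k,\hat e_{k+1}\rangle+t^{m+1}r_k\cdots r_{k+m}\langle u_k,\hat e_{k+m+1}\rangle .
$$

It suffices to solve

$$
F_{m+1}=\dots=F_{3m+1}=0,\qquad G_k=0\quad(k\ge2m+1). \tag{3.8}
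$$

For $r$ bounded and $|t|$ small, the $\tau_k$ and their first two derivatives with respect to $(t,\pi,r)$ decay geometrically. The vectors $u_k$ and $\hat e_k$ therefore have first and second derivatives bounded uniformly in $k$. So (3.8) is a $C^1$ equation with values in $\mathbb R^{2m+1}\times\ell^\infty$.

**The finite equations at $t=0$.** Here $\tau_k=0$ for $k\ge2m+2$. Up to positive factors, $F_{m+1},\dots,F_{3m+1}$ are

$$
\Gamma(f_j,h_{j-1})\quad(j\le m+1),\qquad \Gamma(f_j^+,h_{m+1})\quad(j\le m).
$$

They do not depend on $r$, and they vanish at $\pi^*$ by (3.6) and (3.7). Their Jacobian with respect to $\pi$ is triangular with nonzero diagonal:

- $\Gamma(f_1,h_0)=\rho-1$.
- $\Gamma(f_{j+1},h_j)$ depends only on $\rho,\sigma_1,\dots,\sigma_j$. Its derivative in $\sigma_j$ is nonzero by Lemma 3.2, applied to the flat pairs $(f_{j+1},h_j)$ and $(f_j,h_j)$.
- $\Gamma(f_j^+,h_{m+1})$ depends on no $\mu_i$ other than $\mu_j$. Its derivative in $\mu_j$ is $2(1+\sigma)^2(2+\mu_j)(1-\langle h_{j-1},\bar h\rangle)\neq0$.

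**The remaining equations at $t=0$.** At $\pi^*$, the vector $\hat e_k$ equals $\bar e=\bar h/\|\bar h\|$ for $k\ge2m+2$. The vectors $u_k$ with $k\ge m+1$ run periodically through negative multiples of $p_1,\dots,p_{m+1}$, so $\langle u_k,\bar e\rangle<0$. By (3.5),

$$
G_k=2\langle u_k,\bar e\rangle^2\langle u_{k+1},\bar e\rangle\,\big\langle w(u_k,\bar e),w(u_{k+1},\bar e)\big\rangle\,r_k+\langle u_k,\bar e\rangle .
$$

The coefficient of $r_k$ is periodic in $k$. It is positive by (3.7) and Lemma 3.2. The equations $G_k=0$ thus have a positive periodic solution $r^*$.

At $(0,\pi^*,r^*)$, the derivative of (3.8) with respect to $(\pi,r)$ is block triangular with boundedly invertible diagonal blocks. The implicit function theorem gives solutions $(\pi(t),r(t))\to(\pi^*,r^*)$ as $t\to0$. For small $t>0$, every $\tau_k$ is negative, and the $\tau_k$ decay geometrically. Moreover, $u_k$, $\hat e_k$ and $\tau_k$ are uniformly close to their values at $t=0$, of which there are finitely many.

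**The first $m+1$ iterations.** Let $A=I+tN^{-1}$, with $N$ defined by $\pi(t)$. The corner entry of the inverse of an unreduced tridiagonal matrix is nonzero. We may thus choose the sign in $e_0=\pm A^{-1}f_1$ so that the last coordinate of $e_0$ is positive. Set $b=-A^{1/2}e_0$, so that $e_0$ is the scaled error at $x_0=0$.

By Lemma 3.2(a) with $a=f_n-(m+1)f_{m+1}$, the matrix $N^{-1}$ is positive definite on $\operatorname{span}\{f_1,\dots,f_m\}$. Let $k\le m$, and suppose that the first $k$ scaled steps are nonzero multiples of $f_1,\dots,f_k$. Then all pivots are positive and $M_k=I+O(t)$. Also, $e_k\ne0$, because its last coordinate has not changed. Since $e_k-e_0$ lies in the range of $U$, (2.2) gives, for some vector $c$,

$$
M_ke_k=(e_k-e_0)+Ae_0-CUc\in\operatorname{span}\{f_1,\dots,f_{k+1}\}.
$$

By Lemma 2.1, $M_ke_k$ is parallel to $f_{k+1}$. The direction is a descent direction because $M_k\succ0$. The method thus reaches the starting basis of the candidate run.

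**All later iterations.** We check the hypotheses of Lemma 3.1 on the values at $t=0$, so that they hold uniformly for small $t$.

- Each pair $(u,e)$ is flat, so $\langle u,e\rangle\ne0$.
- For $k=m+j\le2m+1$, the numbers $\langle u,u+\tau e\rangle$ and $\langle e,e-\tau u\rangle$ are nonzero multiples of $\sigma_j-\mu_j\ne0$ and $1+\sigma_j\ne0$. For larger $k$, both are positive.
- $N^{-1}$ is positive definite on the span of $u_{k-m},\dots,u_{k-2}$. For $k=m+1$, that was shown above. For larger $k$, apply Lemma 3.2(b) to $u_{k-m-1}$, $u_{k-1}$ and $\hat e_k$.

Next, consider $e^TM_ke$ in (3.3). For $k=m+j\le 2m+1$, it tends to $\mu_j/(\mu_j-\sigma_j)>0$ as $t\to0$. For $k\ge2m+2$, it is positive because $\tau_k<0$, $\langle u,e\rangle<0$ and $\langle u,u+\tau_ke\rangle>0$. By induction, LSR1($m$) follows the candidate run with nonzero steps, and property 3 holds.

Fix a small $t>0$. All pivots are bounded away from zero, the last one by the determinant formula in the proof of Lemma 3.1. Hence the intermediate matrices in (2.1) are bounded, $\|z\|\|y\|=O(\|s\|^2)$, and property 1 follows from Lemma 2.1. Property 2 follows from (3.3) and (3.4).

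Finally, $\|e_{k+1}-e_k\|\le|\tau_k|\|e_k\|$ is summable, and

$$
\lim_{k\to\infty}\|e_k\|^2=\|e_{m+1}\|^2\prod_{k\ge m+1}(1+\tau_k^2)^{-1}>0 .
$$

This proves property 4. ∎

Property 1 is the usual hypothesis on SR1 denominators [4]. By continuity, the theorem also gives a fixed tolerance that, for every $K$, is not reached within $K$ iterations on some open set of data $(A,b)$ near the example. Thus no iteration bound for LSR1 can depend only on $m$, $n$, the condition number and the tolerance.

## 4. Worst-case complexity with positive-definite approximations

We now take $I\preceq A\preceq\kappa I$, so that Proposition 2.2 applies. We exhibit an orbit that attains (2.3) and show that nearby runs stay close to it for order $\kappa$ iterations. We then approach it from an empty memory.

### 4.1. A slow orbit

**Proposition 4.1.** *Let $\kappa>1$ and $A=1\oplus\kappa I_{m+1}$. Let $v$ be the first coordinate vector and $\omega=(\kappa+m+1)^{-1/2}$. Let $u_0,\dots,u_m,e$ be an orthonormal basis with $v^Tu_i=\omega$ and $v^Te=\sqrt\kappa\,\omega$. Suppose that the stored scaled steps are parallel to $u_1,\dots,u_m$ and the scaled error is $e$. Then all subsequent iterations are well defined, reproduce this configuration, and satisfy (2.3) with equality.*

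*Proof.* Such a basis exists because $(m+1)\omega^2+\kappa\omega^2=1$. We have $U^TCU=(\kappa-1)(I-\omega^2\mathbf 1\mathbf 1^T)\succ0$.

By (2.2), $(M_k-I)/(\kappa-1)$ is the orthogonal projector onto $\{v,u_1,\dots,u_m\}^\perp$, which is spanned by $\sqrt\kappa\,u_0-e$. The new scaled step is therefore parallel to $u^+$, and the new error is $\frac{\kappa-1}{\kappa+1}e^+$, where

$$
u^+=\frac{2\sqrt\kappa\,e-(\kappa-1)u_0}{\kappa+1},\qquad e^+=\frac{(\kappa-1)e+2\sqrt\kappa\,u_0}{\kappa+1}.
$$

Since $v^Tu^+=\omega$ and $v^Te^+=\sqrt\kappa\,\omega$, the basis $u_1,\dots,u_m,u^+,e^+$ satisfies the same hypotheses. ∎

This orbit cannot arise from an empty memory, because CG solves a problem with two distinct eigenvalues in two iterations. We must split the multiple eigenvalue and add others.

### 4.2. Persistence of slow convergence

Write $A=I+D/t$, with $D\succeq0$ and $t>0$. Let $E=I-A^{-1}=D(tI+D)^{-1}$, let $Y$ hold the stored $y_i$, and set

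$$
\bar g_k=g_k-Y(Y^TEY)^{-1}Y^TEg_k .
$$

By (2.2), $-d_k=(I-E)g_k+E\bar g_k$. With $\beta_k=\alpha_k/t$,

$$
g_{k+1}=(1-t\beta_k)g_k-\beta_kD\bar g_k,\qquad \beta_k=\frac{-g_k^Td_k}{d_k^T(tI+D)d_k}. \tag{4.1}
$$

As $t\to0$, $E$ tends to the projector onto the range of $D$, and (4.1) becomes the *limit iteration*

$$
\bar g_k=g_k-Y(Y^TY)^{-1}Y^Tg_k,\qquad \beta_k=\frac{\|\bar g_k\|^2}{\bar g_k^TD\bar g_k},\qquad g_{k+1}=g_k-\beta_kD\bar g_k. \tag{4.2}
$$

This is a limited-memory form of Zoutendijk's projection method [18]. The vector $\bar g_k$ is the shortest one in the affine hull of $g_{\max(0,k-m)},\dots,g_k$.

In (4.2), $\bar g_i^TD\bar g_j=0$ for $0<|i-j|\le m$. Hence $Y$ has full rank, the iteration is defined as long as $D\bar g_k\ne0$, and

$$
g_j^T\bar g_k=0\qquad(k<j\le k+m+1). \tag{4.3}
$$

By continuity, any finite run of (4.2) is the limit as $t\to0$ of well-defined LSR1 runs with the same $D$ and $g_0$.

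From now on, $D=L\oplus B$, where $B$ has order $m+1$ and $Lv=0$ for a unit vector $v$. We call the two blocks of a vector its *low* and *high* parts.

Iteration $k\ge m$ is *$\eta$-balanced* if there is an orthonormal basis $c_0,\dots,c_m$ of $\mathbb R^{m+1}$ such that, after division by $v^Tg_k$, the vectors $g_k,y_{k-m},\dots,y_{k-1}$ are respectively within $\eta$ of

$$
\big(v,\,-(c_0+\dots+c_m)\big),\quad(0,-2c_1),\quad\dots,\quad(0,-2c_m).
$$

The *state* $X_k$ consists of $\gamma_k=g_k^{\rm high}/\|g_k^{\rm low}\|$ and of the $m$ subspaces spanned by the high parts of the $j$ newest $y_i$, for $j=1,\dots,m$. We represent subspaces by orthogonal projectors, so states form a smooth submanifold of a Euclidean space. The states of $0$-balanced iterations form a compact set $\Sigma$, on which the orthogonal group acts transitively.

If $L=0$, then (4.1) defines a map $X_{k+1}=\Phi(X_k,t,B)$ that is smooth near $\Sigma\times\{0\}\times\{I\}$. At $t=0$, this map is periodic. To see this, choose $B$-conjugate unit vectors $c_0,\dots,c_m$ such that the $j$ newest $y_i$ span the same space as $Bc_{m-j+1},\dots,Bc_m$, for each $j$. Then $\bar g_k^{\rm high}$ is parallel to $c_0$, and $y_k^{\rm high}$ is parallel to $Bc_0$.

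The step leaves $c_j^T\gamma_k$ unchanged for $j\ge1$. By (4.3), it replaces $c_0^T\gamma_k$ with $-1/(c_0^T\gamma_k)$. The basis is then shifted cyclically. Therefore, near $\Sigma$,

$$
\Phi(\cdot,0,B)^{2m+2}=\mathrm{id}. \tag{4.4}
$$

For $t=0$ and $B=I$, the set $\Sigma$ is invariant and $\beta_k=2$ on it.

**Lemma 4.2.** *For each $T>0$, there are $\eta_0,\Lambda>0$, depending only on $m$ and $T$, with the following property. Let $0<t\le\eta\le\eta_0$, $0\preceq L\preceq\eta I$ and $\|B-I\|\le\eta$. Suppose that iterations $k_0-m,\dots,k_0$ of LSR1($m$) are $\eta$-balanced. Then, for $k_0\le k\le k_0+T/t$, iteration $k$ is well defined and $|\beta_k-2|\le\Lambda\eta$.*

*Proof.* Constants in $O(\cdot)$ depend only on $m$ and $T$. Fix a small $\eta_1$ depending only on $m$. We assume inductively that iterations $k_0-m,\dots,k$ are $\eta_1$-balanced, and show that the next one is $O(\eta)$-balanced. This closes the induction when $\eta_0$ is small.

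At an $\eta_1$-balanced iteration, normalized so that $v^Tg_k=1$, we have $Y^TEY\succeq3I$. The iteration is thus well defined, $(Y^TEY)^{-1}Y^TEg_k$ is bounded, and $3/2\le\beta_k\le3$.

*The low part.* Complete $v$ with orthonormal eigenvectors $v_i$ of $L$, with eigenvalues $\lambda_i$. Let

$$
\pi_i(k)=\frac{v_i^Tg_k}{v^Tg_k},\qquad\hat\pi_i(k)=\max_{k-2m\le j\le k}|\pi_i(j)| .
$$

By (4.1), $v^Tg_{k+1}=(1-t\beta_k)v^Tg_k$, and the normalized stored $y_j$ have components $O((\lambda_i+t)\hat\pi_i(k))$ along $v_i$. The components of $\bar g_k$ and $-d_k$ along $v_i$ are therefore $\pi_i(k)+O((\lambda_i+t)\hat\pi_i(k))$. Hence

$$
\pi_i(k+1)=\Big(1-\frac{\lambda_i\beta_k}{1-t\beta_k}\Big)\pi_i(k)+O\big(\eta\lambda_i\hat\pi_i(k)\big).
$$

For small $\eta_0$, induction gives $|\pi_i(j)|\le\hat\pi_i(k_0)(1-\lambda_i)^{j-k_0}$ for $k_0-2m\le j\le k+1$. Define

$$
r_k=\sum_i(\lambda_i+t)\hat\pi_i(k)^2 .
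$$

Since $\sum_i\hat\pi_i(k_0)^2=O(\eta^2)$, the sum of the $r_k$ over at most $1+T/t$ iterations is $O(\eta^2)$.

*Its effect on the state.* Let $\nu_k=\|g_k^{\rm low}\|^2$. Because $0\preceq E\preceq I$ and $Ev=0$, the low parts contribute $O(r_k)$ to $Y^TEY$ and to $Y^TEg_k$. They contribute $\nu_k+O(r_k)$ to the numerator of $\beta_k$, and $t\nu_k+O(r_k)$ to its denominator. Finally, $\nu_{k+1}=(1-t\beta_k)^2\nu_k+O(r_k)$. Thus

$$
X_{k+1}=\Phi(X_k,t,B)+O(r_k).
$$

Likewise, $\beta_k$ and the normalized $y_k^{\rm high}$ differ by $O(r_k)$ from their values for $L=0$.

*Comparison with the slow orbit.* Proposition 4.1 with $\kappa=1+1/t$ provides an orbit $\bar X_k$ of $\Phi(\cdot,t,I)$. Along it, the high parts of $u_0,\dots,u_m$ have Gram matrix $I-\omega^2\mathbf 1\mathbf 1^T=I+O(t)$. Each has inner product $-\sqrt\kappa\,\omega=-1+O(t)$ with $\gamma=e^{\rm high}/\omega$. So $\bar X_k$ remains within $O(t)$ of $\Sigma$. After an orthogonal transformation of this orbit, $\|X_{k_0}-\bar X_{k_0}\|=O(\eta)$.

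By (4.4), $\Phi(\cdot,t,B)^{2m+2}(X)=X+tV(X,t,B)$, where $V$ is smooth and hence Lipschitz near $\Sigma\times\{0\}\times\{I\}$. Let $\delta_l=\|X_k-\bar X_k\|$ at $k=k_0+(2m+2)l$. Then

$$
\delta_{l+1}\le(1+O(t))\,\delta_l+O(t\eta)+O\Big(\sum r_k\Big),
$$

where the sum is over the $2m+2$ iterations concerned. Since $l\le T/t$, the discrete Gronwall inequality gives $\delta_l=O(\eta)$.

All intermediate states are then within $O(\eta)$ of $\Sigma$. Together with the bounds on $\pi_i$ and $y_k^{\rm high}$, this shows that the iterations are $O(\eta)$-balanced and that $\beta_k=2+O(\eta)$. ∎

### 4.3. Reaching the orbit from an empty memory

The next construction hides a steepest-descent run in the low block. We use that run to make $m$ coordinates of the high part equal, and then bring in the last coordinate.

**Lemma 4.3.** *For every $\eta>0$, there exist*

- *a matrix $L$ of order $m+3$ with $0\preceq L\preceq\eta I$, whose kernel is spanned by a unit vector $v$,*
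- *a matrix $B\succ0$ of order $m+1$ with $\|B-I\|\le\eta$,*
- *a vector $g_0$ and an index $k_0$,*

*such that (4.2) is defined through iteration $k_0$, and iterations $k_0-m,\dots,k_0$ are $\eta$-balanced.*

*Proof.* **Step 1: separating two scales.** Let $B_0$ be diagonal of order $m$, with distinct entries near $1$. Let $h\in\mathbb R^m$ have no zero entry, let $\mu$ be near $1$, and let $J=m+2$. Let $L_0\succeq0$ and $p_0$ be such that the steepest-descent gradients

$$
p_{l+1}=p_l-\frac{\|p_l\|^2}{p_l^TL_0p_l}L_0p_l\qquad(0\le l<J)
$$

are defined and nonzero. Write $\nu_l=\|p_l\|^2$, and note that $p_{l+1}\perp p_l$.

We apply (4.2) with

$$
L=\sigma L_0,\qquad B=B_0\oplus\mu,\qquad g_0=(p_0,\,h,\,\sigma^J\xi),
$$

and let $\sigma\to0$. We call the three blocks *low*, *middle* and *last*.

Group the iterations into cycles $l=0,\dots,J-1$. Each consists of $m$ *short* steps followed by one *long* step. We show by induction that there are $B_0$-conjugate unit vectors $c_1,\dots,c_m$ such that the following hold in cycle $l$, provided the numbers $\chi$ below are nonzero.

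- Until the long step, the low part of the gradient tends to $p_l$, and its last part is $O(\sigma^{J-l})$.
- At short step $j$, $\beta_k$ has a finite limit, and the middle part of $\bar g_k$ tends to a nonzero multiple of $c_j$. Hence $y_k$ tends to a nonzero multiple of $(0,B_0c_j,0)$.

In the limit, short step $j$ changes only the $j$th of the coordinates $c_i^Tg^{\rm mid}$. Let $a_j^l$ and $b_j^l$ be the limits of $c_j^Tg^{\rm mid}$ just before and just after the long step of cycle $l$.

*Short steps of cycle $0$.* In the limit, the middle part of $\bar g_{j-1}$ is $Q(B_0)h$, where $Q$ is a polynomial with $\deg Q<m$ and $Q(0)=1$. It is nonzero, and we take $c_j$ to be its direction. These directions are $B_0$-conjugate and depend only on $B_0$ and $h$. By (4.3), $a_j^0<0$.

*Long steps.* The stored $y_i$ tend to a basis of the middle block, and their low and last parts are $O(\sigma)$. As $\bar g_k$ is orthogonal to them, it tends to $(p_l,0,0)$, with middle and last parts $O(\sigma)$. Thus $\sigma\beta_k\to\nu_l/p_l^TL_0p_l$, and the new low part tends to $p_{l+1}$. The new middle part is bounded, and (4.3), applied to the $m$ preceding short steps, determines its limit. In particular, $b_j^0=0$.

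*Short step $j$ of cycle $l+1$.* In the limit, the memory contains the last long step and multiples of $(0,B_0c_i,0)$ for $i\ne j$. With $a=a_j^l$ and $b=b_j^l$, the limit of $\bar g_k$ is

$$
\big(\theta p_l+(1-\theta)p_{l+1},\ \chi c_j,\ 0\big),\qquad \chi=\theta a+(1-\theta)b,
$$

where $\theta$ minimizes the norm:

$$
\theta=\frac{\nu_{l+1}+b^2-ab}{\nu_l+\nu_{l+1}+(a-b)^2}.
$$

If $\chi\ne0$, then (4.3) gives $a_j^{l+1}=-(1-\theta)\nu_{l+1}/\chi$ and $b_j^{l+1}=-\theta\,p_l^Tp_{l+2}/\chi$. When $b=0$ and $a\ne0$, we do have $\chi\ne0$, and

$$
a_j^{l+1}=-\Big(a_j^l+\frac{\nu_l}{a_j^l}\Big),\qquad b_j^{l+1}=-\frac{p_l^Tp_{l+2}}{a_j^l}. \tag{4.5}
$$

*The last part.* By (4.2), it obeys a linear recurrence. The affine weights that define $\bar g_k$, the short step lengths, and $\sigma$ times the long step lengths all have limits independent of $\mu$ and $\xi$.

To leading order, the last part of $\bar g_k$ at the long step is a polynomial in $\mu$ times the last part of the first gradient of the cycle. That polynomial equals $1$ at $\mu=0$, because the weights sum to $1$. The long step multiplies the result by $-\beta_k\mu$, which has exact order $1/\sigma$. This completes the induction. It also shows that, after the final long step, the last part tends to $\zeta=\xi P(\mu)$ for a nonzero polynomial $P$.

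**Step 2: making the middle coordinates equal.** Let $f_0,\dots,f_J$ be any orthogonal basis of $\mathbb R^{m+3}$, and let $0<\psi<1$. Take

$$
p_0=f_0,\qquad L_0=\sum_{l=0}^{J-1}\rho_l(f_l-f_{l+1})(f_l-f_{l+1})^T,\qquad\rho_l>0 .
$$

The kernel of $L_0$ is spanned by $\sum_lf_l/\|f_l\|^2$. Let $v$ be the unit vector in that direction.

Let $\rho_{l-1}/\rho_l\to0$ for $1\le l\le J-2$, and keep $\rho_{J-2}/\rho_{J-1}=\psi/(1-\psi)$. Since $p_l\in\operatorname{span}\{f_0,\dots,f_l\}$, only $\rho_0,\dots,\rho_l$ enter $L_0p_l$. By induction,

$$
p_l\to f_l\quad(l<J),\qquad p_J\to(1-\psi)f_J+\psi f_{J-2}.
$$

We work with these limiting values and restore finite weights in Step 4.

By (4.5), $b_j^l=0$ for $l\le m$, and $a_1^l,\dots,a_m^l$ have a common sign. The map $a\mapsto a+\nu/a$ takes the same value at $a$ and $a'$ when $\nu=aa'$. We therefore choose successively

$$
\nu_l=a_1^l\,a_{l+1}^l\qquad(1\le l\le m-1),
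$$

which makes $a_1^m=\dots=a_m^m$. After scaling $h,f_0,\dots,f_{m-1}$ by a common factor, and changing the sign of all $c_j$ if necessary, the common value is $-1$.

For a large $R$, choose $\nu_m=R^3$, $\nu_{m+1}=R^5$ and $\psi=R^{-3}$. Choose $\|f_J\|$ so that $\|p_J\|=1/R$. Then (4.5) gives $a_j^{m+1}=R^3+1$ and $b_j^{m+1}=1$. As $R\to\infty$, the directions of both $p_J$ and $v$ tend to that of $f_J$.

Multiply $g_0$ by $R$. Regard $c_1,\dots,c_m$ as vectors in $\mathbb R^{m+1}$, and let $c_0$ be the last coordinate vector. Put

$$
\bar c=\sum_{j=1}^m\frac{Bc_j}{c_j^TBc_j},
$$

so that $c_j^T\bar c=1$ for $j\ge1$. In terms of low and high parts, the gradients before and after the final long step are

$$
\big(p,\ (R^4+R)\bar c\big)\qquad\text{and}\qquad\big(p',\ R\bar c+\zeta c_0\big). \tag{4.6}
$$

Here $p\perp p'$, $\|p\|^2=R^7$, $\|p'\|=1$, and $\|p'-v\|\to0$ as $R\to\infty$. The number $\zeta$ remains to be chosen.

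**Step 3: bringing in the last coordinate.** Perform $m$ more steps from (4.6) with $\sigma=0$. Let $h_j$ be the high part of $\bar g_k$ at the $j$th of them. Let $\Pi_j$ be the orthogonal projector onto

$$
\{Bh_1,\dots,Bh_{j-1},Bc_{j+1},\dots,Bc_m\}^\perp .
$$

Parametrize the line through the two points (4.6) by the coefficient $\chi$ of $\bar c$. The weight of the first point is then $\theta=(\chi-R)/R^4$. We have

$$
h_j=\Pi_j\big(\chi\bar c+(1-\theta)\zeta c_0\big),
$$

where $\chi$ minimizes

$$
\|\bar g_k\|^2-R=-2\chi+\chi^2/R+(1-\theta)^2+\big\|\Pi_j\big(\chi\bar c+(1-\theta)\zeta c_0\big)\big\|^2 .
$$

This expression extends smoothly to $(1/R,\zeta)=(0,0)$. There, by induction on $j$, $\Pi_j$ projects onto $\operatorname{span}\{c_0,c_j\}$, the expression equals $(\chi-1)^2$, and $h_j=c_j$. So $h_1,\dots,h_m$ are smooth functions of $(1/R,\zeta)$ near the origin. The same holds for the unit vector $h_0$ near $c_0$ that is $B$-conjugate to all of them.

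After these steps, the gradient is $(p',\gamma)$, and the stored $y_i$ are parallel to $(0,Bh_1),\dots,(0,Bh_m)$. By (4.3), $h_j^T\gamma=-(1-\theta)$ for $j\ge1$, with the weight $\theta$ of step $j$. This tends to $-1$. By conjugacy,

$$
h_0^T\gamma=R\,h_0^T\bar c+\zeta\,h_0^Tc_0 .
$$

We want this to equal $-1$, that is,

$$
h_0^T\bar c+(1+\zeta\,h_0^Tc_0)/R=0. \tag{4.7}
$$

Equation (4.7) holds at the origin. We compute its derivative in $\zeta$ there.

For $1/R=0$, the projection can be written

$$
h_j=\chi\bar c+\zeta c_0-\sum_{i<j}\tau_{ji}Bh_i-\sum_{i>j}\tau_{ji}Bc_i ,
$$

and the values of the $\tau_{ji}$ at $\zeta=0$ do not depend on $\mu$. The derivatives $\phi_j=\partial_\zeta(c_0^Th_j)$ thus satisfy

$$
\phi_j=1-\mu\sum_{i<j}\tau_{ji}\phi_i .
$$

They are polynomials in $\mu$ that equal $1$ at $\mu=0$. Differentiating $h_0^TBh_j=0$ gives $(\partial_\zeta h_0)^TBc_j=-\mu\phi_j$. Hence

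$$
\partial_\zeta(h_0^T\bar c)=-\mu\sum_{j=1}^m\frac{\phi_j}{c_j^TB_0c_j},
$$

which is a nonzero polynomial in $\mu$. If $\mu$ is not one of its roots, the implicit function theorem gives a solution $\zeta(R)\to0$ of (4.7).

With that choice, $h_j\to c_j$ and $h_j^T\gamma\to-1$ for $j=0,\dots,m$ as $R\to\infty$. The $B$-conjugate unit vectors $c_j$ are within $O(\|B-I\|)$ of an orthonormal basis. By the description of $\Phi(\cdot,0,B)$ that precedes (4.4), after $m$ further steps every iteration is $\big(O(\|B-I\|)+o(1)\big)$-balanced.

**Step 4: order of the choices.** We select the parameters as follows.

1. Choose $B_0$ and $\mu$ close to $I$ and $1$, avoiding the roots in Step 3.
2. Choose $R$ so large that Step 3 yields $m+1$ consecutive $(\eta/2)$-balanced iterations, and fix $\zeta=\zeta(R)$.
3. Choose finite weights $\rho_l$ close to the limit in Step 2. This determines $P$.
4. Perturb $\mu$ slightly so that $P(\mu)\ne0$, and choose $\xi$ to produce the value $\zeta$.
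5. Choose $\sigma>0$ small, with $\sigma L_0\preceq\eta I$.

Only finitely many iterations are involved. By Step 1 and continuity, the last three choices change them as little as we please. ∎

### 4.4. The complexity bound

For $0<\varepsilon<1$, let $K(m,\kappa,\varepsilon)$ be the least $K$ such that

$$
q(x_K)-q(x_*)\le\varepsilon\,\big(q(x_0)-q(x_*)\big)
$$

whenever $I\preceq A\preceq\kappa I$ and the first $K$ iterations of LSR1($m$), started with an empty memory, are well defined.

**Theorem 4.4.** *For every fixed $m\ge1$ and $0<\varepsilon<1$,*

$$
\lim_{\kappa\to\infty}\frac{K(m,\kappa,\varepsilon)}{\kappa}=\frac14\ln\frac1\varepsilon .
$$

*The limit is the same if the dimension is restricted to $2m+4$.*

*Proof.* The upper bound follows from (2.3).

For the lower bound, let $T=\ln(1/\varepsilon)$ and $0<\eta\le\eta_0$. Take $D=L\oplus B$ and $g_0$ from Lemma 4.3, applied with $\eta/2$. Set $t=(1+\eta)/(\kappa-1)$, so that $A=I+D/t$ satisfies $I\preceq A\preceq\kappa I$.

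For large $\kappa$, the LSR1 run is well defined through iteration $k_0$, and iterations $k_0-m,\dots,k_0$ are $\eta$-balanced. The numbers $\beta_0,\dots,\beta_{k_0}$ stay bounded as $t\to0$. By (4.1) and Lemma 4.2, uniformly for $k\le T/t$,

$$
|v^Tg_k|\ge(1-o(1))\big(1-(2+\Lambda\eta)t\big)^k|v^Tg_0| .
$$

Here $v^Tg_0\ne0$, because (4.2) preserves $v^Tg_k$.

Since $Av=v$, we have $2(q(x_k)-q(x_*))=g_k^TA^{-1}g_k\ge(v^Tg_k)^2$. Since $v$ spans the kernel of $D$, we have $g_0^TA^{-1}g_0\to(v^Tg_0)^2$. Therefore

$$
\liminf_{\kappa\to\infty}\frac{K(m,\kappa,\varepsilon)}\kappa\ge\frac{\ln(1/\varepsilon)}{(4+2\Lambda\eta)(1+\eta)} .
$$

Letting $\eta\to0$ completes the proof. ∎

## 5. Discussion

In the worst case, our results separate the three explanations proposed in [2]. A vanishing denominator is not needed for failure. In Theorem 3.3, the denominators are controlled, but (3.3) shows that $H_k$ is eventually indefinite, and convergence is lost. In Theorem 4.4, every $H_k$ is positive definite, and $Y^TEY$ is well conditioned throughout the slow phase. There, loss of conjugacy to the discarded steps removes the whole advantage over steepest descent.

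Keeping the most recent pairs can even be worse than discarding them all. If the memory is emptied every $m+1$ iterations, a well-defined run on the class of Section 4 is restarted CG. The Chebyshev bound then reduces the gap by a factor $1-(4+o(1))(m+1)^2/\kappa$ per cycle. Thus $(1+o(1))\frac{\kappa}{4(m+1)}\ln\frac1\varepsilon$ iterations suffice, which is $m+1$ times fewer than in Theorem 4.4.

When LSR1 computes a trust-region step, its first iteration still provides the Cauchy decrease. Theorem 3.3 shows, however, that a stopping test on the residual may never be satisfied.

Both constructions are finely tuned, and we do not claim that they describe typical data. In Theorem 3.3, the limiting relative error is at most $\delta^{m+1}$, because the first $m+1$ iterations are those of CG. Theorem 4.4 gives no explicit threshold on $\kappa$, and we do not know whether the orbit of Proposition 4.1 can be approached from an empty memory at fixed $\kappa$. Our proofs also do not cover initial matrices that change with $k$. Nor do they cover the variant used for the operation count in [2, §6], which keeps each correction vector as it was first computed.
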